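# The Price of Adapting to Unknown Tails and Sparsity in Large Volatility Matrix Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust estimators of a large volatility matrix threshold at a level that depends on the tail index, which Shin, Kim and Fan (2021) estimate under an exact Pareto assumption. We ask how much adaptivity is possible under moment conditions alone. We use their model for heavy-tailed volatility, whose target is the sum of the one-step conditional means of the volatility. The idiosyncratic part is row-sparse, and $\sqrt n\le p\le e^{\sqrt n}$. We find the minimax spectral-norm rate and attain it when either the sparsity or the tail indices are known. When neither is known, we characterize, up to constants, all rates that a single estimator can attain. If a tail index below $4/3$ is allowed and $\log p=n^{o(1)}$, even uniform consistency is lost.

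We then impose the same moment bound on all portfolios, in a synchronous model without factors, drift or jumps. This restores adaptivity if volatility does not respond to past prices. If it may respond, keeping the light-tailed rate again has a polynomial cost below the index $4/3$. We determine the exact order of that cost for $n\le p\le e^{n^{1/6}}$.

## 1 Introduction

Large volatility matrices are usually estimated in three steps. Pre-averaging removes the microstructure noise (Jacod et al., 2009), principal components remove the factors, and the remainder is thresholded (Fan, Liao and Mincheva, 2013). With $p$ assets, $n$ observations, light tails and $s$ nonzero entries per row, the spectral-norm error for a sparse volatility matrix has order $sn^{-1/4}\sqrt{\log p}$ (Tao, Wang and Zhou, 2013). The threshold does not involve $s$, so the procedure adapts to sparsity, as it does for independent data (Bickel and Levina, 2008; Cai and Zhou, 2012).

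Fan and Kim (2018) retained this rate under four moments. With fewer moments the threshold must be raised by an amount that depends on the tails; see Avella-Medina et al. (2018) for independent data. Shin, Kim and Fan (2021), henceforth SKF, allow asset $i$ to have only $2\alpha_i$ moments. For exactly sparse idiosyncratic matrices, their Proposition 1 gives the error bound
$$
s\{s/p+(n^{-1/2}\log p)^{1-1/\alpha_{\min}}\}.\tag{1.1}
$$
They estimate the $\alpha_i$ by assuming that noise increments have exact Pareto tails. Their Remark 4 extends the model to heavy-tailed volatility, and their simulations also use such volatility.

We determine how far the rate and the adaptivity can be improved in that model. Write
$$
L=\log p,\qquad \lambda_0=(L/\sqrt n)^{1/2},\qquad b_\alpha=(L/n)^{1-1/\alpha},\qquad \lambda_\alpha=\lambda_0\vee b_\alpha .
$$
For $\sqrt n\le p\le e^{\sqrt n}$, and with the loss capped at one, the minimax rate is the sum of the $s$ largest $\lambda_{\alpha_i}$. It is attained by an estimator that knows $s$ but not the tails, and by one that knows the tails but not $s$. In general one cannot dispense with both. The errors of an estimator on Gaussian data force a lower bound on its error in every heavy-tailed class, and these bounds can all be attained at once.

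We next bound the moments of every portfolio, in a synchronous model without factors, drift or jumps. The answer then depends on *feedback*, meaning whether volatility may react to past prices. Table 1 summarizes the results.

**Table 1.** Best error over diagonal matrices, with common tail index $\alpha$, for an estimator that keeps the light-tailed rate $s\lambda_0$ for all $s$. Here $p\ge n$ is polynomial in $n$, and logarithms are omitted. Without the requirement, the rate is $n^{-(1-1/\alpha)}$.

| Moment bound on | $1<\alpha<8/7$ | $8/7<\alpha<4/3$ |
|---|---|---|
| single assets | $1$ | $1$ |
| all portfolios, feedback allowed | $1$ | $n^{-(7/4-2/\alpha)}$ |
| all portfolios, no feedback | $n^{-(1-1/\alpha)}$ | $n^{-(1-1/\alpha)}$ |

The first row arises because many small, visible correlations can be cancelled by rare bursts absent from the sample. Under portfolio moments, a suspected pattern can be checked on held-out data, which gives the last row. Feedback defeats every such check. To prove this, we let the afternoon volatility follow a signed Ramanujan graph whose signs are fitted to the morning returns.

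The closest earlier result we know is that of Liu and Gao (2019): a density estimator cannot adapt to both smoothness and the proportion of arbitrary contamination. Our data are uncontaminated, and we describe the whole trade-off. Comminges et al. (2021) study adaptation to an unknown noise law in the sparse sequence model. Goes, Lerman and Nadler (2020) estimate sparse shape matrices under heavy tails by assuming ellipticity. Rare events that are missing from the sample are a standard lower-bound device; see Devroye et al. (2016).

Section 2 sets out the model and Section 3 the estimators. Section 4 gives matching bounds, Section 5 treats portfolio moments, and Section 6 concludes. The Appendix contains the proofs.

## 2 The model setup

We write $\|\cdot\|_2$, $\|\cdot\|_{\max}$, $\|\cdot\|_\infty$ and $\|\cdot\|_1$ for the spectral, entrywise, maximal row-sum and maximal column-sum norms, and put $\|A\|_\wedge=1\wedge\|A\|_2$. Throughout, $n$ is sufficiently large and $\sqrt n\le p\le e^{\sqrt n}$. Positive constants $c,C$ may change from line to line. They depend only on the fixed numbers $r,c_\Theta$ below.

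The log-prices follow
$$
dX(t)=\mu(t)\,dt+\sigma^\top(t)\,dW_t+dJ(t),\qquad \gamma=\sigma^\top\sigma,\qquad 0\le t\le1,
$$
relative to a filtration $(\mathcal F_t)$. Let $\tau_l=l/n$, and call $(\tau_{l-1},\tau_l]$ tick $l$. At known nonrandom times $\tau_{i,l}$ in tick $l$ we observe
$$
Y_{i,l}=X_i(\tau_{i,l})+\epsilon_{i,l},\qquad i\le p,\ l\le n.
$$
The vectors $\epsilon_l=(\epsilon_{i,l})_{i\le p}$ are centered, mutually independent and independent of $\mathcal F_1$. Put
$$
V_l=n\int_{\tau_{l-1}}^{\tau_l}\gamma(t)\,dt,\qquad \Gamma_l=\mathrm E[V_l\mid\mathcal F_{\tau_{l-1}}],\qquad \Gamma=\frac1n\sum_{l=1}^n\Gamma_l .
$$
This $\Gamma$ is the target $\Gamma^{new}$ of SKF's Remark 4.

**Assumption 1.** Let $s\in\{1,\dots,p\}$ and $\boldsymbol\alpha=(\alpha_1,\dots,\alpha_p)\in(1,2]^p$.

(a) $|\mu_i|\le1$. Each $J_i$ is piecewise constant, with jump intensity at most one and arbitrary jump sizes.

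(b) $\mathrm E[V_{l,ii}^{\alpha_i}\mid\mathcal F_{\tau_{l-1}}]\le1$ and $\mathrm E|\epsilon_{i,l}|^{2\alpha_i}\le3$.

(c) Almost surely $\Gamma=\Theta+\Sigma$, with both terms positive semidefinite. Each row of $\Sigma$ has at most $s$ nonzero entries. The matrix $\Theta$ has known rank $r\ge0$, and its nonzero eigenvalues are at least $c_\Theta p$, where $0<c_\Theta\le1/\{8(r\vee1)\}$.

Let $\mathcal P(s,\boldsymbol\alpha)$ be the class of these models, the sampling times being part of the model. A scalar $\alpha$ means that all indices equal $\alpha$. Let $\mathcal G(s)\subset\mathcal P(s,2)$ consist of the models with constant nonrandom volatility, Gaussian noise, and no drift or jumps. It is contained in every $\mathcal P(s,\boldsymbol\alpha)$.

The error of a possibly randomized estimator over a class $\mathcal P$ is
$$
\mathcal E(\hat\Sigma,\mathcal P)=\inf\Big\{x\ge0:\ \sup_{P\in\mathcal P}P(\|\hat\Sigma-\Sigma\|_\wedge>x)\le1/p\Big\}.
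$$

## 3 Estimators that do not use the tail indices

Let $K=\lfloor\sqrt n\rfloor$ and $N=\lfloor n/K\rfloor-1$. Segment $m$ consists of ticks $(m-1)K+1,\dots,mK$. For $m\le N$, window $m$ is the union of segments $m$ and $m+1$. Set $g_{m,l}=\sin[\pi\{l-(m-1)K\}/(2K)]$ in window $m$, and $g_{m,l}=0$ elsewhere. For $e\in\{0,1\}$ define
$$
Z_m^e=\sqrt N\sum_l g_{m,l}(Y_l-Y_{l-2}),\qquad Q_m=\tfrac12\{Z_m^0(Z_m^1)^\top+Z_m^1(Z_m^0)^\top\},
$$
where $l$ has parity $e$ and both $l$ and $l-2$ lie in the window. The two parities have independent noise, so no bias correction is needed. Flat-top kernels achieve the same effect (Barndorff-Nielsen et al., 2008).

Let $\mathcal D=\{2^\nu\lambda_0:\nu=0,1,\dots\}\cap(0,2)$. For $h\in\mathcal D$, let $\hat\Gamma_{ij}(h)$ be the average of the $Q_{m,ij}$ after clipping them to $[-h/\lambda_0^2,h/\lambda_0^2]$. Intersect the intervals $[\hat\Gamma_{ij}(h)-C_1h,\hat\Gamma_{ij}(h)+C_1h]$ in decreasing order of $h$, where $C_1$ is a large constant. Let $\hat\Gamma_{ij}$ be the midpoint of the last nonempty intersection. This follows Lepski (1990) and Devroye et al. (2016).

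**Proposition 1.** Under Assumption 1, with probability at least $1-p^{-2}$,
$$
|\hat\Gamma_{ij}-\Gamma_{ij}|\le C\sqrt{\lambda_{\alpha_i}\lambda_{\alpha_j}}\qquad\text{for all }i,j.
$$

Let $\hat\Theta$ be the part of $\hat\Gamma$ carried by its $r$ largest eigenvalues, and put $\tilde\Sigma=\hat\Gamma-\hat\Theta$. For $k\le p$, let $T_i$ index the $k$ entries of largest modulus in row $i$ of $\tilde\Sigma$. Define
$$
\hat\Sigma^{(k)}_{ij}=\tilde\Sigma_{ij}\mathbf 1(j\in T_i,\ i\in T_j),\qquad
R_{\boldsymbol\alpha}(k)=1\wedge\max_{|S|=k}\sum_{i\in S}\lambda_{\alpha_i}.
$$

**Proposition 2.** There is a constant $C_2$ such that, under Assumption 1 and with probability at least $1-p^{-2}$,
$$
\|\hat\Sigma^{(k)}-\Sigma\|_\wedge\le C_2R_{\boldsymbol\alpha}(k)\qquad\text{for all }k\ge s .
$$

Finally, fix a tolerance function $\phi:\{1,\dots,p\}\to[0,\infty)$. Let $\hat k$ be the smallest $k$ such that
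$$
\|\hat\Sigma^{(k)}-\hat\Sigma^{(k')}\|_\wedge\le2C_2\phi(k')\qquad\text{for all }k'>k,\tag{3.1}
$$
and set $\hat\Sigma_\phi=\hat\Sigma^{(\hat k)}$. This estimator is computable in polynomial time.

## 4 Theoretical properties

With $\max\emptyset=0$, define
$$
k^*=s\vee\max\{k:R_{\boldsymbol\alpha}(k)>\phi(k)\},\qquad
\Psi_\phi(s,\boldsymbol\alpha)=1\wedge\{\phi(s)\vee R_{\boldsymbol\alpha}(k^*)\}.
$$

**Theorem 1 (Upper bound).** For all $\phi$, $s$ and $\boldsymbol\alpha$,
$$
\mathcal E(\hat\Sigma_\phi,\mathcal P(s,\boldsymbol\alpha))\le C\,\Psi_\phi(s,\boldsymbol\alpha).
$$

**Theorem 2 (Lower bound).** There is $c_0>0$ such that every estimator $\hat\Sigma$ satisfies
$$
\mathcal E(\hat\Sigma,\mathcal G(k))\vee\mathcal E(\hat\Sigma,\mathcal P(1,\boldsymbol\alpha))\ge c_0R_{\boldsymbol\alpha}(k)\qquad\text{for all }k,\boldsymbol\alpha.\tag{4.1}
$$
Consequently, with $\phi(k)=\mathcal E(\hat\Sigma,\mathcal G(k))/c_0$,
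$$
\mathcal E(\hat\Sigma,\mathcal P(s,\boldsymbol\alpha))\ge c_0\Psi_\phi(s,\boldsymbol\alpha)\qquad\text{for all }s,\boldsymbol\alpha.\tag{4.2}
$$

Thus every estimator is matched, up to one constant and in all classes simultaneously, by some $\hat\Sigma_\phi$. A rate function is attainable exactly when it dominates a constant multiple of some $\Psi_\phi$.

**Corollary 1.** (a) The minimax error over $\mathcal P(s,\boldsymbol\alpha)$ has order $R_{\boldsymbol\alpha}(s)$. It is attained by $\hat\Sigma^{(s)}$, which does not use $\boldsymbol\alpha$. It is also attained by $\hat\Sigma_\phi$ with $\phi=R_{\boldsymbol\alpha}$, which does not use $s$.

(b) The single choice $\phi(k)=k\lambda_0$ attains this order for all $s$ and all $\boldsymbol\alpha\in[4/3,2]^p$.

(c) Fix $1<\alpha<4/3$ and $\alpha<\alpha'\le2$. Let $L=n^{o(1)}$ and $k=\lceil1/b_\alpha\rceil$. The minimax errors over $\mathcal P(1,\alpha)$ and over $\mathcal P(k,\alpha')$ both tend to zero. Over their union, the minimax error is at least $c_0$.

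**Remark 1.** When $L=n^{o(1)}$, part (a) improves (1.1) by a power of $n$ for every fixed $\alpha_{\min}<2$. It also replaces the heaviest tail by an average over the $s$ heaviest. This does not conflict with SKF's Theorem 2, which concerns the sum of the volatility and the noise bias. The bound (1.1) tends to zero on both classes in (c), so no tail-index estimator can deliver even that bound on both. SKF's Proposition 2 is unaffected, since it assumes bounded volatility and Pareto noise.

**Remark 2.** The failure is not caused by the confidence level $1-1/p$. Take $r=0$ and $k=\lceil n^{1-1/\alpha}\rceil$, and let $x$ have $k$ entries equal to $(8k)^{-1/2}$ and the rest zero. To the volatility $I/4-xx^\top$, add the bursts of Lemma 3 with mean $xx^\top$, but with probability $\theta=1/(10n)$. Assumption 1(b) holds because $1/4+\sqrt{10}/8<1$, and now $\Sigma=I/4$. With probability at least $0.9$ no burst occurs. An estimator that is consistent in the Gaussian model therefore errs by at least $1/16$ with probability at least $0.9-o(1)$.

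The returns in both models are i.i.d., and the noise plays no role. The example therefore applies also to ordinary covariance estimation, for every $\alpha<2$.

**Remark 3.** A similar example concerns the usual target $\int_0^1\gamma\,dt$. Keep the volatility $I/4-xx^\top$, sample synchronously, and add $N(0,xx^\top)$ jumps at unit rate. Given exactly one jump, an event of probability $1/e$, the data have the law of a continuous model whose volatility rises by $nxx^\top$ on one uniformly chosen tick. That model has $\int\gamma\,dt=I/4$ and $\int\gamma_{ii}^\alpha\,dt\le1$. No estimator is consistent in both models.

## 5 Moment conditions on portfolios

The bursts above make one portfolio much heavier-tailed than its components. We now limit this.

**Assumption 2.** Assumption 1 holds with a common index $\alpha$, with $r=0$, $\mu=J=0$ and $\tau_{i,l}=\tau_l$. For some $\beta\in[1,\alpha]$ and every unit vector $v$,
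$$
\mathrm E[(v^\top V_lv)^\beta\mid\mathcal F_{\tau_{l-1}}]\le1,\qquad \mathrm E|v^\top\epsilon_l|^{2\beta}\le3 .
$$

Call this class $\mathcal Q(s,\alpha,\beta)$. The light-tailed class $\mathcal L(s)\subset\mathcal Q(s,2,2)$ consists of the models with $\gamma(t)\preceq I$ and Gaussian noise.

A model has *no feedback* if, given $\mathcal F_0$, the pair $(X(\tau_l)-X(\tau_{l-1}),V_l)$ is independent of $\mathcal F_{\tau_{l-1}}$ for each $l$. The $\Gamma_l$ may still vary arbitrarily with $l$. We denote these subclasses by $\mathcal Q^\circ$ and $\mathcal L^\circ$.

### 5.1 Volatility without feedback

Assign independent fair bits $\omega_m$ to the segments, and put
$$
\pi_m=4\cdot\mathbf 1(\omega_m=\omega_{m+1}=0),\qquad \pi'_m=4\cdot\mathbf 1(\omega_m=\omega_{m+1}=1).
$$
Compute $\hat\Sigma^{(1)},\dots,\hat\Sigma^{(p)}$ with $\pi_mQ_m$ in place of $Q_m$. For each difference of two of them, put into a set $\mathcal V$ a unit eigenvector whose eigenvalue has the largest modulus. For $v\in\mathcal V$, obtain $\hat\sigma(v)$ by applying the clipping and intersection rule to the numbers $\pi'_mv^\top Q_mv$. Let $\hat\Sigma_{\rm val}$ be a candidate minimizing
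$$
\max_{v\in\mathcal V}|v^\top\hat\Sigma^{(k)}v-\hat\sigma(v)| .
$$
This is a minimum-distance selection in the manner of Yatracos (1985).

**Theorem 3 (Upper bound).** The estimator $\hat\Sigma_{\rm val}$ uses none of $s,\alpha,\beta$, and
$$
\mathcal E(\hat\Sigma_{\rm val},\mathcal Q^\circ(s,\alpha,\beta))\le C(s\lambda_\alpha+\lambda_\beta).
$$
In particular, its error is at most $Cs\lambda_\alpha$ when $\beta=\alpha$, and at most $Cs\lambda_0$ on $\mathcal L^\circ(s)$.

### 5.2 Volatility with feedback

For large constants $C_3,C_4$, consider the event
$$
\mathcal T=\Big\{\max_{m,i,e}(Z^e_{m,i})^2\le C_3L,\quad \max_{i,e}\frac1N\sum_m(Z^e_{m,i})^4\le C_4\Big\}.
$$
On $\mathcal T$, hard-threshold $N^{-1}\sum_mQ_m$ at a large multiple of $\lambda_0$. Otherwise, hard-threshold $\hat\Gamma$ at a large multiple of $\lambda_\alpha$. Call the result $\hat\Sigma_{\rm test}$. It uses $\alpha$ but not $s$ or $\beta$, so it adapts between light tails and one specified heavy tail index.

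**Theorem 4 (Upper bound).** If $L^6\le n$, then for all $s$ and $\beta$,
$$
\mathcal E(\hat\Sigma_{\rm test},\mathcal L(s))\le Cs\lambda_0,\qquad
\mathcal E(\hat\Sigma_{\rm test},\mathcal Q(s,\alpha,\beta))\le C\Big(s\lambda_\alpha+\frac{\lambda_\alpha\lambda_\beta}{\lambda_0}\Big).
$$

The additive terms in Theorems 3 and 4 cannot be reduced, even by estimators that know $\alpha$ and $\beta$.

**Theorem 5 (Lower bound).** Let $A\ge1$ and $\lambda_\alpha\ge20000A\lambda_0$.

(a) If $\mathcal E(\hat\Sigma,\mathcal L^\circ(k))\le Ak\lambda_0$ for all $k$, then $\mathcal E(\hat\Sigma,\mathcal Q^\circ(1,\alpha,\beta))\ge\lambda_\beta/16$.

(b) If $p\ge n$ and $\mathcal E(\hat\Sigma,\mathcal L(k))\le Ak\lambda_0$ for all $k$, then
$$
\mathcal E(\hat\Sigma,\mathcal Q^\circ(1,\alpha,\beta))\ge\frac cA\Big(1\wedge\frac{\lambda_\alpha\lambda_\beta}{\lambda_0}\Big).
$$

The condition on $\lambda_\alpha$ holds for large $n$ if $\alpha<4/3$ is fixed and $L=n^{o(1)}$. When it fails, thresholding $\hat\Gamma$ at a multiple of $\lambda_\alpha$ already has error of order $s\lambda_0$.

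**Remark 4.** The heavy-tailed model in (b) has no feedback. The loss comes from requiring the light-tailed rate for every bounded adapted volatility, which is the kind of volatility allowed by SKF's Assumption 1(a).

## 6 Conclusion

Under moment conditions alone, the sparsity and the tail indices can each be left unknown, but below the index $4/3$ they cannot both be. Portfolio moments of the same order remove the obstruction when there is no feedback, and only reduce it when there is.

Our procedures assume known bounds on the moments, and we treat only exact sparsity. We do not claim that the term $s\lambda_\alpha$ is optimal under Assumption 2. The lower bounds rely on heavy-tailed volatility, so they imply no cost of adaptation when only the noise is heavy-tailed. Adaptation over a whole range of $\alpha$ under Assumption 2 with feedback is not settled here.

## A Appendix

Let $\mathcal H_l=\mathcal F_{\tau_l}\vee\sigma(\epsilon_1,\dots,\epsilon_l)$ and $\mathrm E_m=\mathrm E[\,\cdot\mid\mathcal H_{(m-1)K}]$. Note that $L/N\asymp KL/n\asymp\lambda_0^2$. "With high probability" (w.h.p.) means outside an event of probability at most $p^{-10}$. Each proof uses at most $Cp^3$ such events.

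Let $\zeta_m$ be $\mathcal H_{(m+1)K}$-measurable with $|\zeta_m|\le M$. Apply Freedman's (1975) inequality to even and odd $m$ separately. For nonrandom $v>0$ it gives, w.h.p.,
$$
\sum_m\mathrm E_m\zeta_m^2\le v\quad\Longrightarrow\quad\Big|\sum_m(\zeta_m-\mathrm E_m\zeta_m)\Big|\le C(\sqrt{vL}+ML).\tag{A.1}
$$
If also $\zeta_m\ge0$, then w.h.p.
$$
\sum_m\zeta_m\le2\sum_m\mathrm E_m\zeta_m+CML,\qquad \sum_m\mathrm E_m\zeta_m\le2\sum_m\zeta_m+CML.\tag{A.2}
$$
These follow from the exponential supermartingales given by $e^x\le1+2x$ and $e^{-x}\le1-x/2$ on $[0,1]$.

### A.1 Proof of Proposition 1

Let $\check Z^e_m$ and $\check Q_m$ be computed with $J$ removed.

**Lemma 1.** (a) For all $m,i,j$ there are $U,U'\ge0$ with $\mathrm E_mU^2+\mathrm E_mU'\le C$ and
$$
|\check Q_{m,ij}|\le\sqrt{\lambda_{\alpha_i}\lambda_{\alpha_j}}\,(U/\lambda_0+U').
$$
Under Assumption 2, either or both coordinates may be replaced by a fixed unit portfolio, with index $\beta$.

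(b) W.h.p., $|N^{-1}\sum_m\mathrm E_m\check Q_{m,ij}-\Gamma_{ij}|\le C\lambda_0$.

**Proof.** Summation by parts in the noise gives
$$
\check Z^e_{m,i}=\sqrt N\Big\{\int f(t)\,d(X_i-J_i)(t)+\sum_lc_l\epsilon_{i,l}\Big\}.
$$
Here $f$ is a nonrandom step function supported in the window, with $|f-g_{m,l}|\le C/K$ on tick $l$. Also $|c_l|\le C/K$, and $c_l=0$ unless $l$ lies in the window and has parity $e$.

The drift contributes at most $CN^{-1/2}$. The rest equals $K^{-1/2}\sum_ld_l$, a sum of $2K$ martingale differences. By the Burkholder–Davis–Gundy inequality, $\mathrm E[|d_l|^{2\alpha}\mid\mathcal H_{l-1}]\le C$ for $\alpha=\alpha_i$.

Split each $d_l$ according to whether $|d_l|\le T=(n/L)^{1/(2\alpha)}$, and center both parts conditionally. This writes $\check Z^e_{m,i}=Z'+Z''$, where $Z'$ collects the bounded parts and the drift. The martingale Rosenthal inequality and orthogonality give
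$$
\mathrm E_mZ'^4\le C(1+T^{4-2\alpha}/K)\le C\lambda_\alpha^2/\lambda_0^2,\qquad \mathrm E_mZ''^2\le CT^{2-2\alpha}\le C\lambda_\alpha .
$$
Hence $(\check Z^e_{m,i})^2/\lambda_{\alpha_i}$ is bounded by an expression $U/\lambda_0+U'$ of the stated kind. Part (a) follows from $2|xy|\le x^2+y^2$. The argument is the same for portfolios and is valid for index $1$.

Noises of different parity are independent. The Itô isometry therefore gives
$$
\mathrm E_m\check Q_{m,ij}=\mathrm E_m\zeta_m+O(N^{-1/2}),\qquad \zeta_m=\frac Nn\sum_lg_{m,l}^2\Gamma_{l,ij}.
$$
Since $|\Gamma_{l,ij}|\le1$, we have $|\zeta_m|\le2$. Also $\sum_mg_{m,l}^2\le1$, with equality for all but $3K$ ticks. Thus $N^{-1}\sum_m\zeta_m=\Gamma_{ij}+O(K/n)$, and (A.1) proves (b). ∎

Let $h\in\mathcal D$ satisfy $h\ge\sqrt{\lambda_{\alpha_i}\lambda_{\alpha_j}}$, and put $M=h/\lambda_0^2$. By Lemma 1(a), clipping $\check Q_{m,ij}$ at $M$ changes its conditional mean by at most
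$$
\mathrm E_m(hU/\lambda_0)^2/M+h\,\mathrm E_mU'\le Ch .
$$
The clipped variable has conditional second moment at most $2\mathrm E_m(hU/\lambda_0)^2+2Mh\,\mathrm E_mU'\le Ch^2/\lambda_0^2$. By (A.1) and Lemma 1(b), its average is within $Ch$ of $\Gamma_{ij}$ w.h.p.

Assets $i$ and $j$ have at most $CL$ jumps w.h.p., and each jump affects at most two windows. Restoring the jumps thus changes the clipped average by at most $CML/N\le Ch$.

For large $C_1$, all the intervals with such $h$ therefore contain $\Gamma_{ij}$. The shortest of them also contains $\hat\Gamma_{ij}$, and its length is at most $4C_1\sqrt{\lambda_{\alpha_i}\lambda_{\alpha_j}}$. A union bound, with $|\mathcal D|\le p$, finishes the proof. ∎

### A.2 Proofs of Proposition 2 and Theorem 1

**Proof of Proposition 2.** Work on the event of Proposition 1. We may assume that $R_{\boldsymbol\alpha}(s)$ is below a small constant, since otherwise the claim holds by enlarging $C_2$. Then $s\lambda_0\le1$, and $p\ge\lambda_0^{-2}$ gives $s/p\le\lambda_0$.

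*Removing the factors.* We need a row-dependent version of the entrywise perturbation bounds of Fan, Wang and Zhong (2018). Let $\Delta=\hat\Gamma-\Theta$ and $a_i=p^{-1}\sum_j|\Delta_{ij}|$. Write $\bar a$ and $\bar\lambda$ for the averages of the $a_i$ and the $\lambda_{\alpha_i}$. Then
$$
a_i\le s/p+C\sqrt{\lambda_{\alpha_i}\bar\lambda}\le C\sqrt{\lambda_{\alpha_i}\bar\lambda},
$$
so $a=\max_ia_i$ is small. We claim that
$$
|\hat\Theta_{ij}-\Theta_{ij}|\le C(a_i+a_j+\bar a).\tag{A.3}
$$

Take the circle with diameter $[c_\Theta p/2,2p]$. Because $\|\Delta\|_2\le pa$, it encloses exactly the $r$ largest eigenvalues of both $\Theta$ and $\hat\Gamma$. On it, $(z-\Theta)^{-1}=z^{-1}I+F(z)$. The spectral decomposition and $\Theta_{ii}\le1$ give $\|F(z)\|_{\max}\le Cp^{-2}$.

Expand $\hat\Theta=(2\pi\mathrm i)^{-1}\oint z(z-\hat\Gamma)^{-1}dz$ in a Neumann series. The resolvent terms contributing to $\hat\Theta-\Theta$ are the words $F_0\Delta F_1\cdots\Delta F_\nu$ with $\nu\ge1$, each $F_l$ being $z^{-1}I$ or $F(z)$. Words without $F(z)$ integrate to zero, as the origin lies outside the circle.

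By $\|ABD\|_{\max}\le\|A\|_\infty\|B\|_{\max}\|D\|_1$, a word containing $F(z)$ and $\nu$ factors $\Delta$ has entries at most $C^{\nu+1}a^\nu p^{-2}$. Summing the first $\Delta$ explicitly replaces one factor $a$ by $a_i$ if $F_0=z^{-1}I$, and by $\bar a$ if both end factors are $F(z)$. By symmetry, one factor is replaced by $a_j$ if $F_\nu=z^{-1}I$. There are $2^{\nu+1}$ words of order $\nu$, and integration contributes a factor $Cp^2$. Summing over $\nu$ proves (A.3).

It follows that $|\tilde\Sigma_{ij}-\Sigma_{ij}|\le\sqrt{w_iw_j}$ with $w_i=C(\lambda_{\alpha_i}+\bar\lambda)$. The sum $W_k$ of the $k$ largest $w_i$ is at most $C\max_{|S|=k}\sum_{i\in S}\lambda_{\alpha_i}$.

*Selecting entries.* Suppose a matrix $D$ has at most $k$ nonzero entries per column, and $\sum_jD_{ij}^2\le w_iW_k$ for each $i$. Then
$$
\|Dx\|^2\le W_k\sum_iw_i\sum_{j:D_{ij}\ne0}x_j^2\le W_k^2\|x\|^2.\tag{A.4}
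$$
This bounds the error on the retained entries by $W_k$.

For the others, put $D_{ij}=|\Sigma_{ij}|\mathbf 1(j\notin T_i)$. Since $s\le k$, the indices $j$ with $D_{ij}\neq0$ can be matched to distinct $j'\in T_i$ with $\Sigma_{ij'}=0$. From $|\tilde\Sigma_{ij}|\le|\tilde\Sigma_{ij'}|$ we get $D_{ij}\le\sqrt{w_iw_j}+\sqrt{w_iw_{j'}}$. Hence (A.4) applies to $D/2$. The discarded part of $\Sigma$ is dominated entrywise by $D+D^\top$, so $\|\hat\Sigma^{(k)}-\Sigma\|_2\le5W_k$. ∎

**Proof of Theorem 1.** Work on the event of Proposition 2. For $k'>k^*$,
$$
\|\hat\Sigma^{(k^*)}-\hat\Sigma^{(k')}\|_\wedge\le2C_2R_{\boldsymbol\alpha}(k')\le2C_2\phi(k'),
$$
so $\hat k\le k^*$. If $\hat k\ge s$, the loss is at most $C_2R_{\boldsymbol\alpha}(k^*)$. If $\hat k<s$, then (3.1) with $k'=s$ bounds it by $2C_2\phi(s)+C_2R_{\boldsymbol\alpha}(s)$. ∎

### A.3 Proofs of Theorem 2 and Corollary 1

In all constructions $X(0)=0$, sampling is synchronous, and there are no drifts or jumps. The noise is $N(0,I)$ unless stated otherwise.

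**Lemma 2.** Suppose two models have data laws with $\int dP_0\wedge dP_1\ge p^{-1/2}/2$. Suppose $\Sigma=\Sigma_1$ is nonrandom in model 1, and $\|\Sigma-\Sigma_1\|_\wedge\ge x$ almost surely in model 0. Then every estimator has error at least $x/2$ in one of them.

**Proof.** Otherwise the event $B=\{\|\hat\Sigma-\Sigma_1\|_\wedge<x/2\}$ would satisfy $P_0(B)+P_1(B^c)\le2/p<p^{-1/2}/2$. ∎

**Lemma 3.** Take a model whose volatility on tick $l$ is an $\mathcal F_0$-measurable matrix $\gamma^0_l$. Let $H_l\succeq0$ be $\mathcal F_0$-measurable, and put $\theta=L/(4n)$. At the midpoint of each tick, independently with probability $\theta$, add $2H_l/\theta$ to the volatility for the rest of that tick.

The new model has no feedback, and $\Gamma_l=\gamma_l^0+H_l$. Its data law is at least $p^{-1/2}$ times the old one. If $\alpha\in[1,2]$, $v^\top\gamma_l^0v\le1/2$ and $v^\top H_lv\le b_\alpha/4$, then $\mathrm E[(v^\top V_lv)^\alpha\mid\mathcal F_{\tau_{l-1}}]\le1$.

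**Proof.** The first two claims hold by construction. No burst occurs with probability $(1-\theta)^n\ge p^{-1/2}$, and the data then have the old law. The conditional $L^\alpha$ norm of $v^\top V_lv$ is at most $1/2+\theta^{1/\alpha-1}b_\alpha/4\le1$. ∎

**Proof of Theorem 2.** Let $\Theta=\frac14\sum_{j\le r}\mathbf 1_{G_j}\mathbf 1_{G_j}^\top$, with disjoint sets $G_j$ of size $\lfloor p/r\rfloor$, and $\Theta=0$ if $r=0$. Let $S$ index the $k$ smallest $\alpha_i$, and put $B=\sum_{i\in S}b_{\alpha_i}$.

Set $x_i^2=b_{\alpha_i}/\{8(1\vee B)\}$ on $S$, and $x_i=0$ elsewhere. The model with volatility $\Theta+I/4-xx^\top$ lies in $\mathcal G(k)$. Lemma 3 with $H_l=xx^\top$ turns it into a member of $\mathcal P(1,\boldsymbol\alpha)$ with $\Sigma=I/4$. By Lemma 2, the left side of (4.1) is at least $(1\wedge B)/16$.

Next take the volatilities $\Theta+I/4+(1+u)\mathbf 1_S\mathbf 1_S^\top/4$, with $u\in\{0,c\lambda_0\}$. Let the assets in $S$ share one standard normal noise $\zeta_l$, and give the others independent noise. Both models lie in $\mathcal G(k)$. The data can be simulated, without knowing $u$, from the scalar series $\frac12\sqrt{1+u}\,W'(\tau_l)+\zeta_l$, where $W'$ is a Brownian motion. This is the experiment of Gloter and Jacod (2001).

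The matrix $(\tau_l\wedge\tau_{l'})$ has eigenvalues $[4n\sin^2\{(2j-1)\pi/(4n+2)\}]^{-1}\le3n/j^2$. For small $c$, the Kullback–Leibler divergence is therefore at most
$$
Cu^2\sum_j(1\wedge n^2j^{-4})\le Cu^2\sqrt n\le L/2 .
$$
Since $\int dP_0\wedge dP_1\ge e^{-\mathrm{KL}}/2$ (Tsybakov, 2009, Lemma 2.6), Lemma 2 gives $\mathcal E(\hat\Sigma,\mathcal G(k))\ge c(1\wedge k\lambda_0)$. As $R_{\boldsymbol\alpha}(k)\le(1\wedge B)+(1\wedge k\lambda_0)$, this proves (4.1).

The class $\mathcal P(s,\boldsymbol\alpha)$ contains $\mathcal G(s)$ and $\mathcal P(1,\boldsymbol\alpha)$. The error over it is thus at least $c_0\{\phi(s)\vee R_{\boldsymbol\alpha}(s)\}$. Whenever $R_{\boldsymbol\alpha}(k)>\phi(k)$, the maximum in (4.1) must come from the second term. This gives (4.2). ∎

**Proof of Corollary 1.** Part (a) follows from Proposition 2 and Theorems 1–2. For (b), note that $\lambda_\alpha=\lambda_0$ when $\alpha\ge4/3$. In (c), $\lambda_\alpha\to0$ and $k\lambda_{\alpha'}\to0$, whereas $R_\alpha(k)=1$. Now apply (4.1). ∎

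### A.4 Proof of Theorem 3

Condition on $\mathcal F_0$. The matrices $\Gamma_l$ are then nonrandom, with $\|\Gamma_l\|_2\le1$. As in Lemma 1,
$$
G_m:=\mathrm E_mQ_m=\frac Nn\sum_{l\text{ in window }m}\{g_{m,l}^2+O(1/K)\}\Gamma_l ,
$$
where the coefficients are scalars. Hence $\|G_m\|_2\le C$ and $\|N^{-1}\sum_mG_m-\Sigma\|_2\le C\lambda_0$.

For $N$ independent centered symmetric $p\times p$ matrices of norm at most $M$, the sum has norm above $x$ with probability at most $2p\exp\{-x^2/(8NM^2)\}$ (Tropp, 2012, Theorem 1.3). Apply this to $(\pi_m-1)G_m$, for even and odd $m$ separately. W.h.p.,
$$
\Big\|N^{-1}\sum_m\pi_mG_m-\Sigma\Big\|_2\le C\lambda_0,
$$
and likewise for $\pi'_m$. Condition also on bits for which both bounds hold.

The proof of Proposition 1 applies with these bounded weights, the last display replacing Lemma 1(b). The training estimate therefore has entrywise error at most $C\lambda_\alpha$. The selection step of A.2 then gives $\|\hat\Sigma^{(s)}-\Sigma\|_2\le Cs\lambda_\alpha$. For each fixed unit $v$, the same proof gives $|\hat\sigma(v)-v^\top\Sigma v|\le C\lambda_\beta$.

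Training and validation use disjoint segments, so they are conditionally independent. A union bound thus extends the last inequality to all $v\in\mathcal V$. Evaluating the difference $\hat\Sigma_{\rm val}-\hat\Sigma^{(s)}$ at its own vector in $\mathcal V$ yields
$$
\|\hat\Sigma_{\rm val}-\hat\Sigma^{(s)}\|_2\le2\max_{v\in\mathcal V}|v^\top\hat\Sigma^{(s)}v-\hat\sigma(v)|\le C(s\lambda_\alpha+\lambda_\beta).\qquad∎
$$

### A.5 Proof of Theorem 4

Off $\mathcal T$, Proposition 1 shows that thresholding removes all null entries and has error at most $Cs\lambda_\alpha$.

Let $A_m=\{\max_{i,e}(Z^e_{m,i})^2>C_3L\}$. On $\mathcal T$ no $A_m$ occurs, and $\sum_mQ_{m,ij}^2\le CN$. By (A.2) and $L^3\le CN$, w.h.p. the event $\mathcal T$ implies
$$
\sum_m\mathrm E_m\mathbf 1_{A_m}\le CL,\qquad\sum_m\mathrm E_m[Q_{m,ij}^2\mathbf 1_{A_m^c}]\le CN .
$$
Apply (A.1) to $Q_{m,ij}\mathbf 1_{A_m^c}$ and use Lemma 1(b). On $\mathcal T$ we obtain
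$$
\frac1N\sum_mQ_m=\Sigma-B+E,\qquad\|E\|_{\max}\le C_5\lambda_0,\qquad B=\frac1N\sum_m\mathrm E_m[Q_m\mathbf 1_{A_m}].
$$

By Lemma 1(a) and Cauchy–Schwarz, applied to a countable dense set of portfolios, each row of $\mathrm E_m[Q_m\mathbf 1_{A_m}]$ has Euclidean norm at most
$$
C\sqrt{\lambda_\alpha\lambda_\beta}\,\{1+(\mathrm E_m\mathbf 1_{A_m})^{1/2}/\lambda_0\}.
$$
Averaging over $m$ gives $\sum_jB_{ij}^2\le C\lambda_\alpha\lambda_\beta$. In the same way, $|B_{ij}|\le C\lambda_\alpha$.

Threshold at $2C_5\lambda_0$. Each entry in the support of $\Sigma$ then has error at most $C\lambda_\alpha$. An entry outside the support survives only if $|B_{ij}|\ge C_5\lambda_0$, and its modulus is then at most $2B_{ij}^2/(C_5\lambda_0)$. The error matrix is symmetric, with absolute row sums at most $C(s\lambda_\alpha+\lambda_\alpha\lambda_\beta/\lambda_0)$. This proves the second bound.

In $\mathcal L(s)$, each $Z^e_{m,i}$ is conditionally sub-Gaussian with bounded variance proxy. For large $C_3$, the first condition in $\mathcal T$ holds w.h.p. For large $C_4$, the second follows from (A.2) applied to $(Z^e_{m,i})^4\wedge(C_3L)^2$. On $\mathcal T$ the estimator does not involve $\alpha$, so the analysis above applies with $\alpha=\beta=2$. This proves the first bound. ∎

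### A.6 Proof of Theorem 5

Here $\lambda_\alpha=b_\alpha\le b_\beta=\lambda_\beta$. Put $\kappa=\lceil b_\beta/b_\alpha\rceil\le2b_\beta/b_\alpha$.

**(a)** Let $x$ have $\kappa$ equal nonzero entries, with $\|x\|^2=b_\beta/8$. The model with volatility $I/4-xx^\top$ lies in $\mathcal L^\circ(\kappa)$. Lemma 3 with $H_l=xx^\top$ gives a member of $\mathcal Q^\circ(1,\alpha,\beta)$. By Lemma 2, the error is at least $b_\beta/16$ in one of the two models. In the first it is at most $A\kappa\lambda_0<b_\beta/16$, which proves (a).

**(b)** Put
$$
D=\frac1{5000A}\Big(\frac{b_\alpha}{\lambda_0}\wedge\frac1{b_\beta}\Big),\qquad d=16\vee\lfloor D^2\rfloor,\qquad\delta=\frac{b_\beta}8,\qquad\rho=\frac{\delta\sqrt d}2 .
$$
Then $2\delta\le\rho\le1/4$ and $\rho\ge cA^{-1}(1\wedge b_\alpha b_\beta/\lambda_0)$. For $k=3d\kappa\le96\sqrt n\le p$,
$$
Ak\lambda_0\le96A\rho\sqrt d\,\lambda_0/b_\alpha\le96\rho/5000<\rho/48.\tag{A.5}
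$$

*A sparse matrix close to a dense spike.* Let $q=\lfloor p/\kappa\rfloor$ and $p'=q\kappa\ge p/2$. Marcus, Spielman and Srivastava (2018) proved that, for all $q$ and $d\ge3$, some sum $M$ of $d$ permutation matrices of order $q$ satisfies $\|M-(d/q)\mathbf 1\mathbf 1^\top\|_2\le2\sqrt{d-1}$.

Split the first $p'$ coordinates into $q$ groups of size $\kappa$. For $\xi\in\{\pm1\}^{p'}$, let $U_\xi$ be the $p\times q$ matrix whose $j$th column has entries $\xi_i/\sqrt\kappa$ on group $j$ and zero elsewhere. Define
$$
S_\xi=U_\xi\frac{M+M^\top}{2d}U_\xi^\top,\qquad\Pi_\xi=U_\xi U_\xi^\top,\qquad u_\xi=U_\xi\mathbf 1/\sqrt q .
$$
Then $S_\xi u_\xi=\Pi_\xi u_\xi=u_\xi$, $\|S_\xi\|_2=1$, and
$$
-\delta\Pi_\xi\preceq\rho(S_\xi-u_\xi u_\xi^\top)\preceq\delta\Pi_\xi.\tag{A.6}
$$
The matrix $\gamma_\xi=(I+\rho S_\xi-\delta\Pi_\xi)/4$ has at most $k$ nonzero entries per row, and $0\preceq\gamma_\xi\preceq I/2$.

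Call the first $n_1=\lfloor n/2\rfloor$ ticks the morning and the next $n_1$ the afternoon. A leftover tick has volatility $I/4$ in every model.

*The heavy-tailed model.* Draw $\xi$ uniformly at time zero. Let $P_1'$ be the model with volatility $(I-\rho u_\xi u_\xi^\top)/4$ in the morning and $\gamma_\xi$ in the afternoon. Obtain $P_1$ from Lemma 3, with afternoon bursts of mean
$$
H=\{\delta\Pi_\xi-\rho(S_\xi-u_\xi u_\xi^\top)\}/4 .
$$
By (A.6), $0\preceq H\preceq\delta\Pi_\xi/2$. Hence $\|H\|_2\le b_\beta/16$ and $H_{ii}\le b_\alpha/16$, so both moment conditions hold. In the afternoon, $\Gamma_l=(I+\rho u_\xi u_\xi^\top)/4$, which cancels the morning spike. Thus $\Sigma=I/4$ and $P_1\in\mathcal Q^\circ(1,\alpha,\beta)$.

*The light-tailed model.* In $P_0$ the morning volatility is $I/4$. At the end of the morning, draw $\xi$ from its posterior distribution under $P_1'$, evaluated at the realized morning increments of $X$. Use $\gamma_\xi$ in the afternoon. Exchanging a planted signal for a posterior draw is the planting device familiar from random constraint satisfaction (Achlioptas and Coja-Oghlan, 2008).

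This volatility is bounded, adapted and independent of the noise, so $P_0\in\mathcal L(k)$. Almost surely,
$$
u_\xi^\top(\Sigma-I/4)u_\xi=\frac{n_1}{4n}(\rho-\delta)\ge\frac\rho{24}.\tag{A.7}
$$

*Comparing the laws.* Given the morning increments, $\xi$ and all the observations have the same conditional law under $P_0$ and $P_1'$. The total variation distance between the data laws is therefore at most that between the laws of the morning increments.

For the latter we use the usual second-moment calculation for spiked models (see Perry et al., 2018). Let $\xi,\xi'$ be independent and uniform. Then $\eta=u_\xi^\top u_{\xi'}$ is an average of $p'$ independent signs. Gaussian integration gives
$$
1+\chi^2=\mathrm E(1-\rho^2\eta^2)^{-n_1/2}\le\mathrm E\,e^{n_1\rho^2\eta^2}\le(1-2n_1\rho^2/p')^{-1/2}\le(7/8)^{-1/2}.
$$
The second inequality holds because the even moments of $\eta$ are at most those of $N(0,1/p')$. The third uses $p\ge n$ and $\rho\le1/4$.

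The total variation distance is thus below $1/2$. Since $P_1\ge p^{-1/2}P_1'$, we get $\int dP_0\wedge dP_1\ge p^{-1/2}/2$. By Lemma 2 and (A.7), the error is at least $\rho/48$ under $P_0$ or under $P_1$. By (A.5) it is smaller than this under $P_0$. Hence
$$
\mathcal E(\hat\Sigma,\mathcal Q^\circ(1,\alpha,\beta))\ge\frac\rho{48}\ge\frac cA\Big(1\wedge\frac{\lambda_\alpha\lambda_\beta}{\lambda_0}\Big).\qquad∎
$$
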